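\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kt}{\mathrm{K}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectrally-normalized margin bounds measure description length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin bound of Bartlett, Foster, and Telgarsky charges a neural network for the
product of its spectral norms and for its distance from a reference network. This paper
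determines how small that bound can be made on a given task. There is a single ReLU
reference network, constructible in time polynomial in $T$, with the following property:
every classifier that has a $K$-bit program running in time $T$ is realized, after a
rank-one change to one layer, by a network whose bound on $n$ examples has leading term
$O(\sqrt{K/n})$. Conversely, a small bound always yields a short and fast program. The
optimized bound therefore coincides with time-bounded Kolmogorov complexity, up to
logarithmic factors and a polynomial change in the time limit. With zero reference
matrices, it is polynomially equivalent to circuit size. The proof constructs
error-correcting codes of constant rate and distance that a polynomial-size network can
read without ever expanding distances.
\end{abstract}

\section{Overview}

A complexity measure should tell easy learning tasks from hard ones. \citet{bft} proposed
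one for neural networks, the margin-normalized \emph{spectral complexity}, and found it to
be smaller after training on true labels than after training on random labels. Which
tasks, exactly, does it regard as easy?

There is reason to fear that few do. The measure contains the product of the spectral
norms of all layers. Copying a value stretches distances, so simulating a circuit gate by
gate makes this product exponential in the depth. If every layer is instead forced to be a
contraction, then a signal that has faded can never be restored. Experiments point the
same way: on trained networks, the bound is orders of magnitude worse than counting
parameters \citep{arora}.

Compare this with Occam's razor \citep{occam}. A classifier with a $K$-bit description has
a generalization gap of order $\sqrt{K/n}$, however deep or brittle its computation is.
Parameter counting at fixed precision and bounds based on compressing a model are both
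special cases.

It turns out that the margin bound is as strong as Occam's razor for efficient programs.
A large product of spectral norms is a defect of a particular network, and the classifier
can always be moved into a network that does not have it.

\subsection{Contributions}

This work characterizes the smallest spectral complexity with which a task can be solved.
\begin{itemize}
\item Theorem~\ref{thm:main} constructs a \emph{universal reference network}. It
\textbf{(a)} depends on neither the data nor the target;
\textbf{(b)} is a ReLU network of polynomial size, without biases;
\textbf{(c)} realizes every efficiently computable classifier with constant margin; and
\textbf{(d)} charges only a constant for each bit of the classifier's program.
Corollary~\ref{cor:main} adds a converse that matches up to logarithms.
\item Theorem~\ref{thm:zero} treats zero reference matrices. Here the tasks with
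polynomial spectral complexity are exactly those with polynomial-size circuits.
\end{itemize}

Some notation is needed first. Inputs lie in $\{\pm1\}^d$ (Section~\ref{sec:open} treats
real inputs), and labels lie in $\{1,\dots,k\}$ with $k\ge2$. Matrices
$\cA=(A_1,\dots,A_L)$ define the network
\[
F_\cA(x):=A_L\sigma(A_{L-1}\cdots\sigma(A_1x)\cdots),
\]
where $\sigma$ is the coordinate-wise ReLU. Its width $W$ is the largest dimension of any
$A_i$. It has \emph{margin} $\gamma$ on a set of labeled points if
$F_\cA(x)_y-\max_{j\ne y}F_\cA(x)_j\ge\gamma$ for each $(x,y)$ in the set. Write
$\|A\|_\sigma$ for the spectral norm, and $\|A^\top\|_{2,1}$ for the sum of the Euclidean
norms of the rows of $A$. Given reference matrices $\cM=(M_1,\dots,M_L)$ of the same
shapes, set
\[
R_\cA:=\Big(\prod_{i=1}^L\|A_i\|_\sigma\Big)
\Big(\sum_{i=1}^L\frac{\|A_i^\top-M_i^\top\|_{2,1}^{2/3}}{\|A_i\|_\sigma^{2/3}}\Big)^{3/2},
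\qquad
\Gamma(\cA,\gamma):=\frac{d\,R_\cA^2}{\gamma^2}.
\]
A data matrix $X$ with $n$ rows has Frobenius norm $\|X\|_2=\sqrt{nd}$. The leading term
$\|X\|_2R_\cA/(\gamma n)$ of the bound of \citet{bft} is thus $\sqrt{\Gamma/n}$, and
$\Gamma$ is, up to logarithms, the number of examples that the bound asks for.

Next, fix a universal Turing machine that simulates other machines with polynomial
slowdown and an additive constant in program length. Given a time limit $T$, a program
$\pi$ defines a classifier $f_\pi$: run $\pi$ on $x$ for $T$ steps, and return its output
if this is a label, and $1$ otherwise. Throughout, $C$ denotes a universal constant that
may change between statements.

\begin{theorem}\label{thm:main}
Given $d$, $k$ and $T\ge\max\{d,k\}$, an algorithm running in time $T^{O(1)}$ outputs
rational reference matrices $\cM^T=(M_1,\dots,M_L)$ with the following property. For every
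program $\pi$ of length $1\le|\pi|\le T$, there is a network $\cA$ such that
\begin{enumerate}
\item[(i)] $F_\cA$ has margin $1/3$ on $(x,f_\pi(x))$ for every $x\in\{\pm1\}^d$;
\item[(ii)] $A_i=M_i$ and $\|A_i\|_\sigma\le1$ for $i\neq2$, while $A_2-M_2$ has rank at
most one and $\|A_2\|_\sigma^2\le1+C\ln(T)/d$;
\item[(iii)] $d\,R_\cA^2\le d\,\|A_2^\top-M_2^\top\|_{2,1}^2\le C|\pi|$.
\end{enumerate}
\end{theorem}

To see that this is close to the best possible, let $S$ be a labeled sample. Let
$\Kt^T(S)$ be the least length in $\{1,\dots,T\}$ of a program $\pi$ such that $f_\pi$,
with time limit $T$, labels $S$ correctly. Let $\Gamma^T(S)$ be the infimum of
$\Gamma(\cA,\gamma)$, relative to $\cM^T$, over all real networks with margin $\gamma$ on
$S$, subject to the mild restrictions $\gamma\ge2^{-T}$ and $\|A_i\|_\sigma\le2^T$.

\begin{corollary}\label{cor:main}
Let $T\ge\max\{d,k,C\}$. Every sample $S$ of $n\ge2$ distinct points with
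$\Kt^T(S)<\infty$ satisfies
\[
\frac{\Kt^{T^C}(S)}{C\ln(n)\ln(T)}-1\ \le\ \Gamma^T(S)\ \le\ C\,\Kt^T(S).
\]
\end{corollary}

A zero reference supplies no computer, so the network must pay for its running time as
well. Below, circuits have fan-in two, and their size counts inputs as well as gates.

\begin{theorem}\label{thm:zero}
Take all reference matrices to be zero. If $f:\{\pm1\}^d\to\{1,\dots,k\}$ has a circuit
of size $s\ge k$, then some network of depth and width $s^{O(1)}$, with all spectral norms
at most $1$, computes $f$ with margin $1/3$; in particular $\Gamma\le s^{O(1)}$.
Conversely, if a network of any size computes $f$ with margin $\gamma>0$, then $f$ has a
circuit of size $(dk\,\Gamma(\cA,\gamma))^{O(1)}$.
\end{theorem}

The margin here is optimal up to a constant. A nonconstant $f$ takes different values
$i,j$ at some points $x,x'$ at distance $2$, and so every $1$-Lipschitz $F$ has
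$2\gamma\le\ip{\mathbf e_i-\mathbf e_j}{F(x)-F(x')}\le2\sqrt2$.

Section~\ref{sec:cases} works through some consequences. Section~\ref{sec:analysis}
outlines the proofs and discusses earlier work, and Section~\ref{sec:open} lists
limitations and open problems. Complete proofs are in the appendix.

\section{Case studies via description length}\label{sec:cases}

\textbf{Occam bounds.}\quad
The network in Theorem~\ref{thm:main} has margin $1/3$ wherever $f_\pi$ is right, and
negative margin elsewhere. Its empirical ramp risk at scale $1/3$ is therefore the
training error of $f_\pi$. Fix a length $K$, and apply the margin bound with norm
constraints specified in advance \citep[Lemma A.8]{bft}, taking radius zero in every layer
but the second. For all programs of length at most $K$, it bounds the generalization gap by
\[
O\Big(\ln(T)\ln(n)\sqrt{K/n}+\sqrt{\ln(1/\delta)/n}\Big)
\]
with probability $1-\delta$. This is Occam's bound, and the two extra logarithms are those
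already present in the margin bound.

\textbf{Other architectures.}\quad
Consider any efficiently evaluable model with $P$ parameters of $b$ bits each, whose
architecture takes $K_0$ bits to describe. It may use attention, recurrence, or
discontinuous gates. For a suitable polynomial $T$, the same classifier is computed by a
ReLU network with $\Gamma=O(Pb+K_0)$. If the model can be compressed, as in \citet{zhou},
then the compressed length replaces $Pb$.

\textbf{Other references.}\quad
Suppose that another reference network is generated efficiently by a $K_0$-bit program,
and that it certifies a sample with complexity $\Gamma$. Theorem~\ref{thm:compress} below
turns this certificate into a program, which Theorem~\ref{thm:main} turns back into a
network. With a polynomially larger time limit, the universal reference thus achieves
$O(K_0)+\widetilde O(1+\Gamma)$. This is the analogue of the invariance theorem for
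Kolmogorov complexity.

\textbf{Arbitrary labels.}\quad
A program of length $O(K)$ can store any binary labeling of the first $K$ points of the
cube. The networks of Theorem~\ref{thm:main} with $\Gamma=O(K)$ therefore shatter these
points with margin $1/3$. Repeating each point $n/K$ times and applying Khintchine's
inequality, their ramp losses have Rademacher complexity $\Omega(\sqrt{K/n})$. For this
reference, the leading term of the margin bound is tight.

\section{Analysis of the universal reference}\label{sec:analysis}

The proof of Theorem~\ref{thm:main} has three steps.
\textbf{(I)} A network of contractions can be built from a short \emph{certificate} that
its outputs are closer together than its inputs.
\textbf{(II)} Such certificates can be propagated through a whole circuit while losing
only a factor of two.
\textbf{(III)} The program can be stored in a code of linear length whose distance has a
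certificate of the same kind.

\subsection{From certificates to networks}

Step \textbf{(I)} is the following lemma. Here and below, a prime denotes evaluation at
$z'$ instead of $z$.

\begin{lemma}\label{lem:compile}
Let $u,v,a,b$ map a finite set $Z$ to vectors with nonnegative entries, where
$\ip{a(z)}{b(z)}=0$ for all $z$. Suppose that the kernel
\begin{equation}\label{eq:kernel}
(z,z')\mapsto\ip{u}{u'}-\ip{v}{v'}+\ip{a}{b'}+\ip{b}{a'}
\end{equation}
is positive semidefinite. Then for each integer $h\ge1$ there is a network $F$, with all
spectral norms at most $1$ and of size polynomial in $h$ and the dimensions, such that
\[
\|F(u(z))-v(z)\|_2\le\big(\|a(z)\|_2+\|b(z)\|_2\big)/h\qquad\text{for all }z\in Z.
\]
\end{lemma}

Suppose that $\|u\|_2\ge\|v\|_2$ and that both norms are constant. The hypothesis then
holds as soon as $\|u-u'\|_2^2-\|v-v'\|_2^2=4\ip{a}{b'}$. What is needed, therefore, is a
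nonnegative factorization of the distance lost between input and output. It must be exact,
and it must have polynomial dimension.

The following notation keeps track of such factorizations. Fix a size parameter $s$. A
real function on a vector space over $\F_2$ is \emph{local} if it is determined by the
values of $O(\log s)$ linear forms. Linear forms themselves are regarded as
$\{0,1\}$-valued functions. Write
\[
\phi\preceq\psi\qquad\text{if $\psi-\phi$ is a sum of $s^{O(1)}$ nonnegative local functions,}
\]
and call this sum a \emph{certificate}. If $\phi\succeq0$, then the matrix $\phi(z+z')$
has a nonnegative factorization of dimension $s^{O(1)}$. Three rules are immediate.
\begin{itemize}
\item A pointwise inequality between local functions has a certificate.
\item Polynomially many certified inequalities may be scaled by nonnegative numbers,
added, or chained.
\item A certified inequality may be multiplied by any $\chi\succeq0$.
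\end{itemize}
The last rule increases the hidden constants, and it will be nested only a bounded number
of times. Every certificate below is explicit: its linear forms and rational value tables
can be listed in time $s^{O(1)}$.

\subsection{Certificates for circuits and programs}

Consider two runs of a circuit. If they differ at a gate, then they differ at one of its
two parents. Substituting these inequalities into one another loses a factor exponential
in the depth. Step \textbf{(II)} removes this loss.

\begin{lemma}\label{lem:induct}
Fix a constant $C_0\ge2$. Let $\ell_1,\ell_2,\dots$ be a list of $s^{O(1)}$ linear forms,
and let $\Psi\succeq0$. Suppose that for every $j$,
\begin{equation}\label{eq:hyp}
\ell_j\preceq\Psi+\sum_{i<j}\lambda_{ji}\ell_i,
\qquad\text{where }\lambda_{ji}\ge0\text{ and }\sum_{i<j}\lambda_{ji}\le C_0.
\end{equation}
Then $\max_{j\in I}\ell_j\preceq2\Psi$ for every nonempty set $I$ of $O(\log s)$ indices.
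\end{lemma}

The proof runs a randomized search for the first nonzero form. Comparing two independent
searches gives a certificate that the search rarely skips an earlier nonzero form, and so
the sum in \eqref{eq:hyp} contributes almost nothing.

It remains to write the program into the weights. The cost $\Gamma$ will be the squared
$l_1$ norm of the vector that is written, up to a constant. A cost of $O(K)$ calls for
$O(K)$ entries of size $K^{-1/2}$, yet different programs must remain a constant Euclidean
distance apart. This requires a code of constant rate and distance, and step \textbf{(III)}
provides one with a certificate. Let $\wt$ denote the fraction of nonzero coordinates. Let
$w^{\ge i}$ denote $w$ with its first $i-1$ coordinates set to zero, and put
$w^{<i}:=w+w^{\ge i}$.

\begin{lemma}\label{lem:code}
There is a universal constant $C_0\ge2$ such that for every $K\le s$ one can construct, in
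time $s^{O(1)}$, a linear map $\Enc:\F_2^K\to\F_2^N$ with $N\le C_0K$ and
\[
w_i\preceq C_0\,\wt\big(\Enc(w^{\ge i})\big)\qquad\text{for }i=1,\dots,K.
\]
\end{lemma}

The code is an expander code at the top of a tower of two-fold covers. The tower comes
from a group with Kazhdan's property (T), whose spectral gap is witnessed by a fixed
finite identity. This identity yields a certificate that, at every level, a codeword has
weight either zero or at least a constant. Moving up one level can at worst halve the
weight. A single nonzero bit at the bottom therefore forces constant weight at the top.

Together, the three steps compile any parameterized circuit.

\begin{theorem}\label{thm:circuit}
Let a circuit of size $s\ge k$ compute a label $f(x,w)$ from $x\in\{\pm1\}^d$ and from
$J\ge0$ parameter blocks $w=(w^1,\dots,w^J)$, where $w^j\in\F_2^{K_j}$. Then there are
rational networks $\cA(w)$, computable in time $s^{O(1)}$, such that
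\begin{enumerate}
\item[(i)] $F_{\cA(w)}$ has margin $1/3$ on every $(x,f(x,w))$;
\item[(ii)] all matrices other than $A_2(w)$ are independent of $w$ and have spectral norm
at most $1$, while $\|A_2(w)\|_\sigma^2\le1+CJ/d$;
\item[(iii)] if $w$ and $\tilde w$ differ only in block $j$, then
$D:=A_2(w)-A_2(\tilde w)$ has rank at most one and $d\,\|D^\top\|_{2,1}^2\le CK_j$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is the case of a circuit that simulates the universal machine. The
first half of Theorem~\ref{thm:zero} is the case $J=0$.

\subsection{Description length lower bounds}

The converse holds for every reference. It is an algorithmic form of the sparsification
arguments behind existing norm-based bounds.

\begin{theorem}\label{thm:compress}
There is a polynomial-time decoder with the following property. Let $\cM$ be a rational
reference of depth $L$ and width $W$. Let $\cA$ have margin $\gamma$ on a sample $S$ of
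size $n\ge2$, and put $\Gamma:=\Gamma(\cA,\gamma)$. Let $\beta\ge2$ be an integer with
$\gamma\ge2^{-\beta}$ and $\|A_i\|_\sigma\le2^\beta$ for all $i$. Then there is a string of
length
\[
O\big((1+\Gamma)\ln(n)\ln(\beta LW(1+\Gamma))\big)
\]
such that the decoder, given this string, $\cM$, $\beta$ in unary, and $x$, returns $y$
for every $(x,y)\in S$.
\end{theorem}

\subsection{Related work}

That small norms imply short descriptions is well understood. It underlies the covering
argument of \citet{bft}, the compression framework of \citet{arora}, and the approximate
description length of \citet{dg}, whose sampling of entries by squared magnitude is used
in Theorem~\ref{thm:compress}. The contribution here is the opposite implication.

The closest results in that direction concern other measures. \citet{jacot} places a
weighted $l_1$ norm of residual networks between two measures of circuit size, with a
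quadratic gap. That norm is defined through the true Lipschitz constants of subnetworks,
which can be far smaller than products of spectral norms. \citet{musat} relates minimum
weight norms to Kolmogorov complexity. The difficulty specific to spectral complexity is
that any expansion in any layer is charged multiplicatively. Limits on the expressive
power of layerwise constrained networks were shown by \citet{huster} and \citet{anil}, and
for Boolean functions in the $l_\infty$ geometry by \citet{zhang}.

The proofs borrow from several areas. Lemma~\ref{lem:compile} adapts to ReLU networks the
reusable ``catalyst'' that \citet{belovs} introduced for quantum query algorithms.
Following a disagreement through a circuit goes back to \citet{kw}. \citet{hrubes} showed
that circuit size bounds the nonnegative rank of the matrix of Hamming distances between
accepted and rejected inputs, after subtracting some $\epsilon>0$; there $\epsilon$ may be
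tiny, whereas a constant margin needs it to be constant. Finding a first difference by
hashing is a standard communication protocol \citep{nisan}, and \citet{krr} used
low-degree extensions to stop errors from multiplying across the layers of a circuit.
Lemma~\ref{lem:code} combines expander codes \citep{ss}, the classical $(u,u+v)$
decomposition, and a theorem of \citet{ozawa}. The idea of imitating a spectral argument
with local inequalities appears in \citet{os}.

\section{Further observations and open problems}\label{sec:open}

\paragraph{Real inputs.}
Suppose that inputs have $b$-bit fixed-point coordinates in $[-1,1]$, together with one
constant coordinate $\sqrt d$. A fixed ReLU network of polynomial size extracts their
bits. After its layers are rescaled to be contractions, it outputs the bits at some small
scale $\varepsilon$. Carry half of the constant coordinate alongside, and use it to write
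the program at scale $\varepsilon$ too. By homogeneity, the margin and $R_\cA$ are both
proportional to $\varepsilon$, so the leading term remains $O(\sqrt{|\pi|/n})$.

\paragraph{Training.}
These results concern the best network for a task. They do not show that gradient descent
finds it, and they do not improve the bound for a given set of trained weights. On which
tasks does training come within a polynomial factor of the optimum?

\paragraph{Size.}
The constants and the degree of the polynomial in Theorem~\ref{thm:main} are very large,
and the construction is not practical. Is there a universal reference of size nearly
linear in $T$? What is the right exponent in Theorem~\ref{thm:zero}?

\paragraph{Logarithms.}
A sparse update can also store information in the positions of its nonzero entries. Can
this be used to improve Theorem~\ref{thm:main} by a factor of $\ln T$ for long programs?

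\begin{thebibliography}{99}\small
\bibitem[Anil et~al.(2019)]{anil} C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz
function approximation. In \emph{ICML}, 2019.
\bibitem[Arora et~al.(2018)]{arora} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger
generalization bounds for deep nets via a compression approach. In \emph{ICML}, 2018.
\bibitem[Bartlett et~al.(2017)]{bft} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks. arXiv:1706.08498, 2017.
\bibitem[Bekka et~al.(2008)]{bhv} B.~Bekka, P.~de~la Harpe, and A.~Valette.
\emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.
\bibitem[Belovs and Yolcu(2023)]{belovs} A.~Belovs and D.~Yolcu. One-way ticket to Las
Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem[Blumer et~al.(1987)]{occam} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.
Warmuth. Occam's razor. \emph{Information Processing Letters}, 24, 1987.
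\bibitem[Daniely and Granot(2019)]{dg} A.~Daniely and E.~Granot. Generalization bounds for
neural networks via approximate description length. arXiv:1910.05697, 2019.
\bibitem[Hrube\v{s}(2020)]{hrubes} P.~Hrube\v{s}. On $\epsilon$-sensitive monotone
computations. \emph{Computational Complexity}, 29, 2020.
\bibitem[Huster et~al.(2018)]{huster} T.~Huster, C.-Y.~J. Chiang, and R.~Chadha.
Limitations of the Lipschitz constant as a defense against adversarial examples. In
\emph{ECML PKDD Workshops}, 2018.
\bibitem[Jacot(2025)]{jacot} A.~Jacot. Deep learning as a convex paradigm of computation:
minimizing circuit size with ResNets. arXiv:2511.20888, 2025.
\bibitem[Kalai et~al.(2014)]{krr} Y.~T. Kalai, R.~Raz, and R.~D. Rothblum. How to delegate
computations: the power of no-signaling proofs. In \emph{STOC}, 2014.
\bibitem[Karchmer and Wigderson(1990)]{kw} M.~Karchmer and A.~Wigderson. Monotone circuits
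for connectivity require super-logarithmic depth. \emph{SIAM J. Discrete Math.}, 3, 1990.
\bibitem[Musat(2026)]{musat} T.~Musat. Minimum neural weight norm = Kolmogorov complexity.
arXiv:2605.10878, 2026.
\bibitem[Nisan(1993)]{nisan} N.~Nisan. The communication complexity of threshold gates. In
\emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.
\bibitem[O'Donnell and Schramm(2019)]{os} R.~O'Donnell and T.~Schramm. Sherali--Adams
strikes back. In \emph{CCC}, 2019.
\bibitem[Ozawa(2016)]{ozawa} N.~Ozawa. Noncommutative real algebraic geometry of Kazhdan's
property (T). \emph{J. Inst. Math. Jussieu}, 15, 2016.
\bibitem[Sipser and Spielman(1996)]{ss} M.~Sipser and D.~A. Spielman. Expander codes.
\emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem[Zhang et~al.(2022)]{zhang} B.~Zhang, D.~Jiang, D.~He, and L.~Wang. Rethinking
Lipschitz neural networks and certified robustness: a Boolean function perspective.
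arXiv:2210.01787, 2022.
\bibitem[Zhou et~al.(2019)]{zhou} W.~Zhou, V.~Veitch, M.~Austern, R.~P. Adams, and
P.~Orbanz. Non-vacuous generalization bounds at the ImageNet scale: a PAC-Bayesian
compression approach. In \emph{ICLR}, 2019.
\end{thebibliography}

\appendix
\section{Proofs}

Notation introduced in a subsection is local to it. In the arguments about certificates,
expectations are finite averages over auxiliary seeds, and never over the argument of the
function being certified.

\subsection{From kernels to networks (Lemma~\ref{lem:compile})}

\begin{proof}
Define
\begin{equation}\label{eq:inout}
\mathrm{in}(z):=(u,\ b/h,\ ha),\qquad \mathrm{out}(z):=(v,\ ha-b/h).
\end{equation}
The Gram matrix of the first family minus that of the second is exactly
\eqref{eq:kernel}. Hence
$\|\sum_zc_z\,\mathrm{out}(z)\|_2\le\|\sum_zc_z\,\mathrm{in}(z)\|_2$ for all coefficients
$c_z$. The assignment $\mathrm{in}(z)\mapsto\mathrm{out}(z)$ therefore extends to a
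linear map $U$ with $\|U\|_\sigma\le1$, taken to be zero on the orthogonal complement of
the vectors $\mathrm{in}(z)$.

The hidden state of the network consists of $h^4$ registers and one further block, the
catalyst. The first layer writes $(u,0)/h^2$ into every register and zero into the
catalyst; this map is an isometry. Then, for each register in turn, one layer applies $U$
to that register together with the catalyst, and the identity to everything else. The
last layer adds the registers and divides by $h^2$. All spectral norms are at most $1$.

Consider the ideal state after the first layer, in which each register holds $(u,b/h)/h^2$
and the catalyst holds $ha/h^2$. The vectors $a$ and $b$ are nonnegative with disjoint
supports, so $\sigma(ha-b/h)=ha$. Each middle layer therefore turns one register into
$v/h^2$ and restores the catalyst. The ReLU does not change the registers, since they are
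nonnegative. From the ideal state, the output is exactly $v$.

The squared distance between the ideal and the actual state after the first layer is
\[
h^4\,\|b\|_2^2/h^6+\|a\|_2^2/h^2=\big(\|a\|_2^2+\|b\|_2^2\big)/h^2,
\]
and the remaining layers are $1$-Lipschitz.
\end{proof}

\subsection{Induction without loss (Lemma~\ref{lem:induct})}

\begin{proof}
Assume $s\ge16$, and set $\delta:=1/(16C_0)$ and $B:=\lceil\sqrt{\log_2s}\rceil$. Append
zero forms so that the list has length $B^m$, where $1\le m=O(\log s/\log\log s)$. Let $q$
be the least power of two with $q\ge2m^2B^2/\delta$. Then $\log q=O(\log\log s)$, so both
$m\log q$ and $B\log q$ are $O(\log s)$.

\emph{The search.} Identify the indices with the leaves of a complete $B$-ary tree. The
nodes at depth $l$ are the strings $v\in\{0,\dots,B-1\}^l$, in lexicographic order. Given
a seed $r=(r_0,\dots,r_{m-1})\in\F_q^m$, assign a symbol in $\F_q$ to every node by
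\[
S_j:=\ell_j\ \text{ at a leaf }j,\qquad
S_v:=\sum_{b=0}^{B-1}r_l^{\,b}\,S_{vb}\ \text{ at depth }l<m.
\]
There are $s^{O(1)}$ seeds. For each seed, a symbol consists of $\log_2q$ linear forms, so
any function of the symbols of the children of one node is local. Define
\[
g_{vb}:=\one[S_{vb}\ne0]\cdot\Pr_{t\in\F_q}\Big[\sum_{b'<b}t^{b'}S_{vb'}=0\Big].
\]
This weight is $0$ at children with symbol zero, and $1$ at the first child with a nonzero
symbol. At later children it is at most $B/q$, since a nonzero polynomial of degree below
$B$ has fewer than $B$ roots.

Let $\Pi_v$ be the product of the weights of the nonempty prefixes of $v$. Expanding the
probabilities writes $\Pi_v$ as an average of at most $q^m$ indicators, each determined by
at most $2m\log_2q$ forms. Hence $0\preceq\Pi_v\preceq1$. For leaves $j$, set
\[
P_j:=\E_r\Pi_j\succeq0,\qquad P:=\sum_jP_j,
\]
and write $P_{\le j}$, $P_{<j}$, $P_{>j}$ for the partial sums. Note that $P_j=\ell_jP_j$.

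\emph{The total mass is at most about one.} The inequality $\sum_bg_{vb}\le1+B^2/q$ is
local. Multiply it by $\Pi_v$, sum over the nodes at one depth, chain over the depths, and
average over $r$. This gives
\begin{equation}\label{eq:upper}
P\preceq(1+B^2/q)^m\le1+\delta.
\end{equation}

\emph{The search rarely passes a fixed nonzero form.} Fix a leaf $j$ with prefixes
$j_0,\dots,j_m$, and put $\Sigma_l:=\sum_{v\le j_l}\Pi_v$, summing over depth $l$. Thus
$\Sigma_0=1$. The following inequalities are local:
\[
\sum_bg_{vb}\ge\one[S_v\ne0],\qquad
\sum_{b:\ j_lb\le j_{l+1}}g_{j_lb}\ge1-\one[S_{j_{l+1}}=0].
\]
Multiply the first by $\Pi_v$ for each $v<j_l$, noting that $\Pi_v\one[S_v\ne0]=\Pi_v$.
Multiply the second by $\Pi_{j_l}$, and use $\Pi_{j_l}\preceq1$. Adding the results,
\[
\Sigma_{l+1}\succeq\Sigma_l-\one[S_{j_{l+1}}=0].
\]
Next, for fixed $r_{l+1},\dots,r_{m-1}$, counting roots gives the local inequality
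\[
\E_{r_l}\one[S_{j_l}=0]\le\one[S_{j_{l+1}}=0]+B/q.
\]
Averaging and chaining, $\E_r\one[S_{j_l}=0]\preceq1-\ell_j+mB/q$ for every $l$. It follows
that $P_{\le j}\succeq1-m(1-\ell_j)-\delta$. Multiplying by $\ell_j$ yields
\begin{equation}\label{eq:lower}
(1-\delta)\ell_j\preceq\ell_jP_{\le j}\preceq P_{\le j}.
\end{equation}

\emph{Two searches rarely disagree.} Multiply \eqref{eq:upper} and \eqref{eq:lower} by
$P_j$. Since $\ell_jP_j=P_j$, this gives $P_jP\preceq(1+\delta)P_j$ and
$P_jP_{\le j}\succeq(1-\delta)P_j$, and hence $P_jP_{>j}\preceq2\delta P_j$. Exchanging the
order of summation,
\begin{equation}\label{eq:swap}
\sum_jP_jP_{<j}=\sum_jP_jP_{>j}\preceq2\delta P.
\end{equation}

\emph{Conclusion.} For $i<j$, \eqref{eq:lower} gives $\ell_i\preceq2P_{<j}$. Hypothesis
\eqref{eq:hyp} thus implies $\ell_j\preceq\Psi+2C_0P_{<j}$. Multiply by $P_j$, sum over
$j$, and apply \eqref{eq:upper} and \eqref{eq:swap}:
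\[
P\preceq P\Psi+4C_0\delta P\preceq(1+\delta)\Psi+P/4.
\]
Hence $P\preceq\frac43(1+\delta)\Psi$. Finally, for $j\in I$, let $\chi_j$ be the local
indicator that $j$ is the first index in $I$ with $\ell_j=1$. By \eqref{eq:lower},
$(1-\delta)\chi_j\preceq\chi_jP$. Summing over $j\in I$ gives
$(1-\delta)\max_{j\in I}\ell_j\preceq P$. The lemma follows since
$\frac43(1+\delta)/(1-\delta)\le2$.
\end{proof}

\subsection{Codes with certified distance (Lemma~\ref{lem:code})}

The proof uses three published facts.
\begin{itemize}
\item The group $\Lambda:=\ker(\mathrm{SL}_3(\Z)\to\mathrm{SL}_3(\Z/2))$ is finitely
generated and has property (T), since it has finite index in $\mathrm{SL}_3(\Z)$
\citep{bhv}. Its image modulo $2^{a+1}$ has order $2^{8a}$.
\item Let $\mu$ be a symmetric rational probability measure whose support is finite and
generates a group $\Lambda$ with property (T). Then there are a rational $\epsilon>0$ and
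finitely many $\xi_j$ in the group algebra $\mathbb Q[\Lambda]$ with
$(1-\mu)^2-\epsilon(1-\mu)=\sum_j\xi_j^*\xi_j$ \citep{ozawa}. Here $*$ is the linear
extension of $g\mapsto g^{-1}$. Since $1-\mu$ is itself a sum of this form, one may take
$\epsilon<1$.
\item For all large $D$, some linear code in $\F_2^D$ has dimension at least $3D/4$ and
distance at least $D/100$ (the Gilbert--Varshamov bound).
\end{itemize}

It also uses pairwise independent sampling. Let $\Omega$ be a set whose size is a power of
two and at most $s^{O(1)}$, and let $2\le t=O(\log s)$. Evaluate a random affine function
at $t$ points of the smallest binary field with at least $\max\{t,|\Omega|\}$ elements,
and keep $\log_2|\Omega|$ bits of each value. This gives $t$ pairwise independent uniform
elements of $\Omega$, using only $s^{O(1)}$ seeds. Now let $(f_o)_{o\in\Omega}$ be
functions, each determined by $O(1)$ forms. Their sample mean $X$ is local for every seed.
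With bars denoting averages over $\Omega$,
\begin{equation}\label{eq:square}
\E X=\bar f,\qquad \E X^2=(1-1/t)\,\bar f^{\,2}+\overline{f^2}/t,
\qquad\text{and hence}\qquad
\bar f^{\,2}\succeq-\overline{f^2}/(t-1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Fix a symmetric list of generators of $\Lambda$ that contains the identity and whose
length is a power of two. Let $Q\in\mathbb Q[\Lambda]$ be its average. Ozawa's theorem for
$\mu=Q^2$ gives a rational $\theta\in(0,1)$ with
\begin{equation}\label{eq:ozawa}
(1-Q^2)(\theta-Q^2)=\sum_j\xi_j^*\xi_j.
\end{equation}
Let $\mathcal D$ be the list of all products of $2c$ generators, with multiplicity, and
put $D:=|\mathcal D|$. Choose the constant $c$ so large that
$\theta^c/(1-\theta)\le1/800$ and that a code $\mathcal C\subseteq\F_2^{\mathcal D}$ as
above exists. None of these objects depends on $K$.

\emph{Step 1: a tower of codes.} Let $m$ be the least positive multiple of $8$ with
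$2^m\ge K$, and let $G$ be the congruence quotient of $\Lambda$ of order $2^m$. Refine its
congruence filtration to a chain $G=H_0\supset\dots\supset H_m=\{1\}$ in which each step
has index two. The group $\Lambda$ acts transitively on $V_l:=G/H_l$, and the projection
$V_{l+1}\to V_l$ is two-to-one and commutes with the action.

A \emph{word} at level $l$ is a map $z:V_l\times\mathcal D\to\F_2$. Think of $(v,g)$ as an
edge from $v$ to $gv$. The two \emph{views} of $z$ at $v$ are $(z(v,g))_g$ and
$(z(g^{-1}v,g))_g$. Call $z$ a \emph{codeword} if all its views lie in $\mathcal C$. At
level $m$, words have length $N:=D2^m\le256DK$. Counting constraints, the codewords form a
space of dimension at least $N/2\ge K$.

For $v\in V_l$, name the two points above it $v'$ and $v''$. A word $z$ at level $l+1$
splits into two words at level $l$,
\[
z_0(v,g):=z(v',g)+z(v'',g),\qquad z_1(v,g):=z(v',g),
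\]
and $z\mapsto(z_0,z_1)$ is a linear bijection. The views of $z_0$ at $v$ are the sums of
the corresponding views of $z$ at $v'$ and $v''$. If $z_0=0$, then $z$ is constant on
fibers, and the views of $z_1$ at $v$ are those of $z$ at $v'$. So if $z$ is a codeword,
then $z_0$ is a codeword, and so is $z_1$ when $z_0=0$. In both cases, a nonzero view at
$v$ forces a nonzero view of $z$ at $v'$ or $v''$.

Splitting $m$ times turns a word $z$ at level $m$ into words $z_\alpha$ at level $0$,
indexed by $\alpha\in\{0,1\}^m$. List their bits with $\alpha$ in lexicographic order. By
Gaussian elimination, choose codewords $c_1,\dots,c_K$ whose first nonzero bits in this
list occur at strictly increasing positions. Define $\Enc(w):=\sum_iw_ic_i$.

Fix $i$ and put $z:=\Enc(w^{\ge i})$. Let $\alpha$ index the word that contains the first
nonzero bit of $c_i$. For every $w$, all words $z_{\alpha'}$ with $\alpha'<\alpha$ vanish,
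and one bit of $z_\alpha$ equals $w_i$. Whenever the path to $\alpha$ takes a $1$-branch,
the word on the corresponding $0$-branch is therefore zero. Hence the words along this
path,
\[
z^{(m)}=z,\ z^{(m-1)},\ \dots,\ z^{(0)}=z_\alpha,
\]
are all codewords, and they depend linearly on $w$. Let $e_l(v)$ indicate that $z^{(l)}$
has a nonzero view at $v$. As a function of $w$, it is determined by $2D$ forms. Put
$\omega_l:=\E_{v\in V_l}e_l(v)$. Then
\begin{equation}\label{eq:basic}
w_i\le\omega_0,\qquad e_l(v)\le e_{l+1}(v')+e_{l+1}(v''),\qquad
\omega_l\preceq200\,\wt(z^{(l)}).
\end{equation}
For the last inequality, the two views at $v$ contain at least $e_l(v)D/100$ ones in
total, and every edge belongs to two views.

From now on, $t$ is $m$ times a sufficiently large universal constant.

\emph{Step 2: a gap in the weights.} Fix $l$ and drop it from the notation. Let $\Lambda$
act on functions on $V$ by $(gf)(v)=f(g^{-1}v)$, and use the inner product
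$\ip{f}{\tilde f}=\E_vf(v)\tilde f(v)$. Define
\[
a_p:=\ip{e}{Q^{2p}e}\succeq0,\qquad b_p:=a_p-a_{p+1}.
\]
Then $a_0=\omega$, so $b_0\preceq\omega$. By \eqref{eq:ozawa} and transitivity, the
eigenvalues of $Q^2$ on functions of mean zero lie in $[0,\theta]$. Choose $p_*\ge c$ with
$p_*=O(m)$ and $\theta^{p_*}\le2^{-m}$. Every entry of the matrix $Q^{2p_*}$ is then at
most $2/|V|$, and so $a_{p_*}\preceq2\omega^2$.

For $p\le p_*$, the number $(\xi_jQ^pe)(v)$ is the average of $(\xi_jge)(v)$ over all
products $g$ of $p$ generators. There are $2^{O(m)}=s^{O(1)}$ such products, and each term
is determined by $O(1)$ forms. By Cauchy--Schwarz, each term satisfies the local
inequality
\[
(\xi_jge)(v)^2\le\|\xi_j\|_1\sum_{h\in\Lambda}|\xi_j(h)|\,(hge)(v).
\]
Applying \eqref{eq:square} and averaging over $v$ gives
$\|\xi_jQ^pe\|^2\succeq-\|\xi_j\|_1^2\,\omega/(t-1)$. Thus, by \eqref{eq:ozawa}, there is
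a universal constant $C_1$ with
\[
\theta b_p-b_{p+1}=\sum_j\|\xi_jQ^pe\|^2\succeq-C_1\omega/t.
\]
Chaining these inequalities, $b_p\preceq\big(\theta^p+C_1/((1-\theta)t)\big)\omega$.
Therefore, by the choices of $c$ and $t$,
\[
a_c=a_{p_*}+\sum_{p=c}^{p_*-1}b_p
\preceq2\omega^2+\frac{\theta^c+C_1p_*/t}{1-\theta}\,\omega
\preceq2\omega^2+\frac{\omega}{400}.
\]
The local inequalities $z^{(l)}(v,g)\le e(v)e(gv)$ give $\wt(z^{(l)})\preceq a_c$.
Together with \eqref{eq:basic}, this yields $\omega\preceq400\omega^2+\omega/2$. In other
words, with $\kappa:=1/800$,
\begin{equation}\label{eq:gap}
\omega_l(\kappa-\omega_l)\preceq0\qquad\text{for every }l.
\end{equation}

\emph{Step 3: climbing the tower.} Let $\phi_l$ be the probability that the mean of $e_l$
over $t$ pairwise independent vertices is at least $\kappa/2$. It is an average of local
indicators, so $0\preceq\phi_l\preceq1$. Moreover $\phi_0=\omega_0$, since $V_0$ is a
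single point, and $\phi_m\preceq2\omega_m/\kappa$.

Fix $l<m$, and draw three independent seeds. The first samples $t$ vertices of $V_l$. Let
$Y$ be the mean of $e_l$ on these vertices, and let $Z$ be the mean of $e_{l+1}$ on their
$2t$ preimages. Then $Z\ge Y/2$ by \eqref{eq:basic}, and $\E Z=\omega_{l+1}$. The other two
seeds each sample $t$ vertices of $V_{l+1}$, giving means $X$ and $X'$ of $e_{l+1}$. For
all seeds, the following local inequality holds:
\[
\one[Y\ge\kappa/2]-\one[X\ge\kappa/2]
\le\frac{16}{\kappa^2}\Big(\one[X<\kappa/2]\,Z\,(\kappa-X')+\frac{32}{\kappa^2}(X-X')^2\Big).
\]
Indeed, if $X\ge\kappa/2$, then the left side is nonpositive and the right side is
nonnegative. If $X<\kappa/2$ and $X'\le3\kappa/4$, then the right side is at least
$2Y/\kappa$. Otherwise $X'-X>\kappa/4$, and the bracket is at least $-1+2$.

Average over the seeds, writing $\omega=\omega_{l+1}$. By independence and
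\eqref{eq:square},
\[
\phi_l-\phi_{l+1}
\preceq\frac{16}{\kappa^2}\Big((1-\phi_{l+1})\,\omega(\kappa-\omega)
+\frac{64}{\kappa^2t}(\omega-\omega^2)\Big)
\preceq\frac{1024}{\kappa^4t}.
\]
The last step uses \eqref{eq:gap} multiplied by $1-\phi_{l+1}$, together with
$\omega-\omega^2\preceq1$. By the choice of $t$, summing over $l$ gives
$\phi_0\preceq\phi_m+1/2$. Hence, by \eqref{eq:basic},
\[
w_i\preceq\frac12+\frac{400}{\kappa}\,\wt(z).
\]
Multiply by $w_i$ and use $w_i\,\wt(z)\preceq\wt(z)$. The result is
$w_i\preceq(800/\kappa)\,\wt(z)$, so $C_0:=\max\{256D,\,800/\kappa\}$ suffices.
\end{proof}

\subsection{Compiling a circuit (Theorem~\ref{thm:circuit})}

\begin{proof}
Let $z\in\F_2^s$ assign a bit to each node of the circuit, and so specify $x$, $w$, and a
value for each gate. Call $z$ \emph{valid} if each gate has the value dictated by its
parents. The label is written in binary on a set $I$ of $\lceil\log_2k\rceil$ nodes. For
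two assignments, write $\Delta:=z+z'$.

\emph{The first two layers.} Let $\Enc_j$, of length $N_j$, be the code of
Lemma~\ref{lem:code} for block $j$. Choose an integer power of two $\tau_j$ with
$C_0\le2\tau_j^2N_j<4C_0$. Let $p(w)$ be the concatenation of the nonnegative real vectors
\[
\tau_j\big(\Enc_j(w^j),\ \one-\Enc_j(w^j)\big),\qquad j=1,\dots,J.
\]
Define
\[
A_1x:=\tfrac12(x,x,-x,-x),\qquad
A_2(w):=\begin{pmatrix}\mathrm{Id}_{4d}\\ p(w)\one^\top/d\end{pmatrix}.
\]
The map $A_1$ is an isometry, and the entries of $\sigma(A_1x)$ sum to $d$. The output of
the second layer is thus
\[
u(z):=\big(\sigma(A_1x),\ p(w)\big)\ge0.
\]
Since $\one\in\mathbb R^{4d}$ has norm $2\sqrt d$,
\[
\|A_2(w)\|_\sigma^2\le1+4\|p(w)\|_2^2/d\le1+8C_0J/d.
\]
Changing block $j$ changes $p$ by at most $2\tau_jN_j$ in $l_1$ norm. The resulting
difference $D$ has rank at most one, and
$d\|D^\top\|_{2,1}^2\le16\tau_j^2N_j^2\le32C_0^2K_j$. This proves (iii) and the claim about
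$A_2$ in (ii).

\emph{The certificate.} The number $\rho:=\|u(z)\|_2^2\ge1/2$ does not depend on $z$.
Writing $\Delta^j$ for the restriction of $\Delta$ to block $j$,
\[
\|u(z)-u(z')\|_2^2=\Psi_0(\Delta):=\sum_{\text{bits }i\text{ of }x}\Delta_i
+\sum_{j=1}^J2\tau_j^2N_j\,\wt(\Enc_j(\Delta^j)).
\]
For a gate $g$, let $\mu_g(\Delta):=\Delta_g\prod_i(1-\Delta_i)$, where $i$ ranges over the
parents of $g$. It vanishes when $z$ and $z'$ are both consistent at $g$. Set
$\Psi:=\Psi_0+\sum_g\mu_g\succeq0$.

List linear forms of $\Delta$ as follows. First come the bits of $x$. Next, for each block
$j$ and each $i=1,\dots,K_j$, come the $N_j$ coordinates of $\Enc_j((\Delta^j)^{<i})$,
followed by $\Delta^j_i$. Last come the gates, in topological order. The list has length
$O(s^2)$, and each entry satisfies \eqref{eq:hyp}:
\begin{itemize}
\item A bit of $x$ is a summand of $\Psi$.
\item A coordinate of $\Enc_j((\Delta^j)^{<i})$ is zero if $i=1$. Otherwise it is at most
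the same coordinate of $\Enc_j((\Delta^j)^{<i-1})$ plus $\Delta^j_{i-1}$.
\item By Lemma~\ref{lem:code} and linearity,
$\Delta_i^j\preceq C_0\wt(\Enc_j(\Delta^j))+C_0\wt(\Enc_j((\Delta^j)^{<i}))$. The first
term is $\preceq\Psi$, and the second is $C_0$ times an average of earlier forms.
\item A gate satisfies $\Delta_g\le\mu_g+\sum_i\Delta_i$, summing over its parents.
\end{itemize}
Lemma~\ref{lem:induct} therefore gives
\[
2\Psi(\Delta)-\one[\Delta_I\ne0]=\sum_\nu\phi_\nu(L_\nu\Delta).
\]
There are $s^{O(1)}$ terms, each $\phi_\nu$ is nonnegative, and each $L_\nu$ is a linear
map onto a space of dimension $O(\log s)$.

\emph{The remaining layers.} Index coordinates by pairs $(\nu,\alpha)$ with $\alpha$ in
the range of $L_\nu$, and define
\[
a(z)_{\nu,\alpha}:=\one[L_\nu z=\alpha],\qquad
b(z)_{\nu,\alpha}:=\tfrac18\phi_\nu(\alpha+L_\nu z),\qquad
v(z):=\tfrac12\mathbf e_{z_I}.
\]
Then $\ip{a}{b'}=\ip{b}{a'}=\frac18(2\Psi(\Delta)-\one[\Delta_I\ne0])$, which is zero when
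$z=z'$. Since $\phi_\nu\le2\max\Psi=O(s)$, both $a$ and $b$ have norm $s^{O(1)}$. Also
$\ip{u}{u'}=\rho-\Psi_0/2$ and $\ip{v}{v'}=\frac14(1-\one[\Delta_I\ne0])$. Hence, for
\emph{all} assignments $z,z'$,
\begin{equation}\label{eq:identity}
\ip{u}{u'}-\ip{v}{v'}+\ip{a}{b'}+\ip{b}{a'}
=\rho-\frac14+\frac12\sum_g\mu_g(z+z').
\end{equation}
On valid assignments this kernel is a positive constant, and so it is positive
semidefinite. Apply Lemma~\ref{lem:compile} to the valid assignments, with $h=s^{O(1)}$
large enough to make the error at most $1/10$. Append the resulting network to
$A_1,A_2(w)$, and discard output coordinates that are not labels. The appended layers do
not depend on $w$, and the margin is at least $1/2-\sqrt2/10>1/3$.

\emph{Running time.} It remains to compute the matrix $U$ of Lemma~\ref{lem:compile}
without enumerating valid assignments. Consider the constant $1$, the coordinates of
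$u,v,a,b$, and the indicators of value patterns on a gate and its parents. Each is a local
function of $z$, so it is an explicit rational combination of $s^{O(1)}$ characters of
$\F_2^s$. Let $\chi(z)$ list the distinct characters that occur. The vectors in
\eqref{eq:inout} can then be written as $\mathrm{in}(z)=B_1\chi(z)$ and
$\mathrm{out}(z)=B_2\chi(z)$, for explicit rational matrices $B_1,B_2$.

Distinct characters are linearly independent, so the vectors $\chi(z)$ span their ambient
space. Thus \eqref{eq:identity} extends to an identity of bilinear forms on that space.
Let $\mathcal V$ be the common kernel of the linear functionals that represent
inconsistent gate patterns. It contains $\chi(z)$ for every valid $z$. Each $\mu_g(z+z')$
is a sum of products of a pattern indicator in $z$ and one in $z'$, at least one of which
is inconsistent. Its bilinear form therefore vanishes on $\mathcal V\times\mathcal V$, and
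so $\|B_2\zeta\|_2\le\|B_1\zeta\|_2$ for all $\zeta\in\mathcal V$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and set
$U:=B_2\Pi(B_1\Pi)^+$, using the pseudoinverse. This matrix is rational, and exact linear
algebra computes it in polynomial time. By the last inequality, it is a contraction and
satisfies $UB_1\Pi=B_2\Pi$, as required.
\end{proof}

\subsection{Compressing a network (Theorem~\ref{thm:compress})}

\begin{proof}
Put $s_i:=\|A_i\|_\sigma>0$, and define
\[
D_i:=(A_i-M_i)/s_i,\qquad r:=\sum_i\|D_i^\top\|_{2,1},\qquad
\bar\gamma:=\gamma/\textstyle\prod_is_i,\qquad\eta:=\bar\gamma/(40\sqrt d).
\]
If $r=0$, then $\cA=\cM$ and there is nothing to store, so assume $r>0$. The network with
matrices $A_i/s_i$ has margin $\bar\gamma$, and its activations $h_i$ have norm at most
$\sqrt d$. Thus $\bar\gamma\le\sqrt{2d}$. Since $r\prod_is_i\le R_\cA$, also
$r^2/\eta^2\le1600\,\Gamma$.

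To a row of $D_i$ with norm $\varrho$, assign $\tau>0$ with
$\tau^2:=\eta^2(\varrho/r+1/(LW))$. The numbers $\tau^2$ sum to at most $2\eta^2$ over all
rows of all layers. Treat each nonzero entry $a$ of the row independently. With
probability $p:=\min\{1,a^2/\tau^2\}$ replace it by $a/p$, and otherwise by zero. Then round
it without bias to an adjacent multiple of $g$, where $g\in(\tau/2,\tau]$ is chosen so that
$s_ig$ is a power of two. The result has mean $a$ and variance at most $2\tau^2$. Call the
new matrices $\widehat D_i$, and set $\widehat A_i:=M_i+s_i\widehat D_i$.

Fix a point of $S$. Let $\widehat h_i$ be its activations under the matrices
$\widehat A_i/s_i$, and put $\epsilon_i:=\E\|\widehat h_i-h_i\|_2^2$. The preactivations at
layer $i$ differ by
\[
(A_i/s_i)(\widehat h_{i-1}-h_{i-1})+(\widehat D_i-D_i)\widehat h_{i-1}.
\]
Given the earlier layers, the second term has mean zero and second moment at most
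$\nu_i\|\widehat h_{i-1}\|_2^2$, where $\nu_i$ is the sum of $2\tau^2$ over the rows of
layer $i$. Hence $\epsilon_i\le\epsilon_{i-1}+2\nu_i(d+\epsilon_{i-1})$. As
$\sum_i\nu_i\le4\eta^2$,
\[
\epsilon_L\le d\,(e^{8\eta^2}-1)\le16d\eta^2=\bar\gamma^2/100.
\]
A wrong label requires squared error at least $\bar\gamma^2/2$, so it has probability at
most $1/50$. By homogeneity, the same holds for the network with matrices $\widehat A_i$.

The expected number of nonzero entries in all the $\widehat D_i$ is at most
$\sum\varrho^2/\tau^2\le r^2/\eta^2\le1600\,\Gamma$. Each is an integer multiple of its $g$,
and the expected sum of the squares of these integers is at most $6400\,\Gamma+8LW^2$.
With probability at least $1/2$, both quantities are at most four times these bounds.
Condition on this event. Each point is then misclassified with probability at most $1/25$,
so the majority vote of some $O(\ln n)$ such networks labels all of $S$ correctly.

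Store each nonzero entry of $s_i\widehat D_i$ as its position, its integer, and the
exponent $\log_2(s_ig)$. The bounds $s_i\le2^\beta$ and
$2^{-\beta}\le\gamma\le\sqrt{2d}\prod_is_i$ show that this exponent has magnitude
$O(\beta L+\ln W)$. An entry therefore takes $O(\ln(\beta LW(1+\Gamma)))$ bits. The decoder
evaluates the networks in exact rational arithmetic and returns the majority label.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:main}, and Theorem~\ref{thm:zero}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $J:=\lceil\log_2(T+1)\rceil$ blocks of lengths $K_j:=2^j$. In time $T^{O(1)}$,
construct a circuit that finds the first nonzero block, removes its suffix $10\cdots0$ to
obtain a program $\pi$, and outputs $f_\pi(x)$. If all blocks are zero, it outputs $1$.
Apply Theorem~\ref{thm:circuit}, and set $\cM^T:=\cA(0)$.

Given $\pi$, write $\pi10\cdots0$ into the smallest block $j$ with $K_j>|\pi|$, and leave
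the other blocks at zero. Then $K_j\le2|\pi|$. The resulting network differs from $\cM^T$
only in its second layer, so
\[
R_\cA=\|A_2^\top-M_2^\top\|_{2,1}\prod_{i\ne2}\|A_i\|_\sigma
\le\|A_2^\top-M_2^\top\|_{2,1}.
\]
All three claims now follow from Theorem~\ref{thm:circuit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $T\ge C$, the network of Theorem~\ref{thm:main} obeys the restrictions in the
definition of $\Gamma^T(S)$. This gives the upper bound, and in particular
$\Gamma^T(S)=O(T)$.

For the lower bound, apply Theorem~\ref{thm:compress} with $\beta=T$ to a network with
$\Gamma\le\Gamma^T(S)+1$. Since $L,W\le T^{O(1)}$, the string has length
$O((1+\Gamma^T(S))\ln(n)\ln(T))$, which is $T^{O(1)}$ because $n\le2^d$. A program that
contains this string and $d,k,T$ can regenerate $\cM^T$ and run the decoder in time
$T^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
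The first claim is Theorem~\ref{thm:circuit} with $J=0$. All rows have norm at most $1$,
so $R_\cA\le L^{3/2}W\le s^{O(1)}$.

For the converse, rescale every $A_i$ to spectral norm $1$, and rescale $\gamma$
accordingly. With zero references this leaves $\Gamma$ unchanged. Now
$1\le\|A_i^\top\|_{2,1}\le R_\cA$ and $\gamma\le\sqrt{2d}$, so
\[
L\le R_\cA\le\sqrt{2\Gamma},\qquad\sqrt d/\gamma\le\sqrt\Gamma.
\]
Put $\zeta:=\gamma/(10L\sqrt d)\ge1/(15\Gamma)$, and set to zero every row of norm below
$\zeta^2/(4R_\cA)$. This changes each matrix by at most $\zeta/2$ in Frobenius norm, and
leaves at most $4R_\cA^2/\zeta^2$ nonzero rows in it. Hidden units with zero rows can be
deleted. Round the remaining entries to $O(\ln(2d\Gamma))$ bits, changing each matrix by
at most another $\zeta/2$. On every input, the output moves by at most
$\sqrt d\,((1+\zeta)^L-1)\le\gamma/5$, so the labels are unchanged. A circuit of size
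$(dk\Gamma)^{O(1)}$ evaluates the rounded network exactly.
\end{proof}

\end{document}
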